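\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\seeapp}{\noindent\emph{(Proved in Appendix~\ref{app:proofs}.)}}

\title{\textbf{Balanced References: Which Periodic KL Anchors Are Safe for\\
Last-Iterate Self-Play in Zero-Sum Matrix Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-play is often stabilized by a KL penalty toward a moving reference, usually a
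periodic snapshot or a running average. Savcı (2026) proposed, on empirical grounds,
that the reference's peak lag decides whether training collapses. We determine which
references are safe in zero-sum matrix games when the optimizer takes mirror steps in a
geometry that need not match the penalty. We treat all periodic convex averages of past
logits with finite mean lag.
\textbf{Characterization:} optimistic self-play converges in the last iterate, for every
game, $C^1$ strongly convex mirror map, penalty weight, admissible step and initial
history, if and only if the reference is \emph{balanced}, meaning that every iterate
receives total weight one over its lifetime. Exponential moving averages are balanced
and snapshots are not.
\textbf{Collapse:} the snapshot already fails with Euclidean steps. Take any reset period
$K\ge2$, any rock--paper--scissors game with three distinct equilibrium probabilities,
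and any penalty weight outside a discrete set. In that game or its negative,
shared-policy self-play from any interior non-equilibrium start stays bounded away from
equilibrium for all sufficiently small steps, with or without optimism. For weak
penalties the drift is set by a covariance between the lag and the weight still owed to
past iterates.
\textbf{Repairs:} with optimism, convergence is restored by resetting to the mean of the
last block, or by resetting at independent random times. The first repair increases the
lag at every step, so peak lag does not decide convergence in this model.
\end{abstract}

\section{Introduction}

Two players who follow their own payoff gradients in a zero-sum matrix game tend to
circle the equilibrium instead of reaching it \cite{cycles}. Optimistic gradients repair
this \cite{popov,malitsky,orabona}. Large self-play systems mostly use another repair, a
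KL penalty that pulls the policy toward a reference. Three kinds of reference are common.
\begin{itemize}
\item \textbf{A fixed policy}, as in magnetic mirror descent \cite{mmd}. The limit is a
regularized equilibrium.
\item \textbf{A periodic snapshot}, as in R-NaD \cite{poincare,deepnash}, APMD
\cite{apmd} and NashPG \cite{nashpg}. For a KL penalty, the theorems on convergence to
Nash in these papers assume that the regularized game is solved exactly between resets.
APMD also handles a finite period, logarithmic in the horizon, when optimizer and penalty
are both Euclidean.
\item \textbf{A running average}, as in the moving magnet of \cite{mmd}, EMAgnet
\cite{emagnet} and GARIP \cite{garip}.
\end{itemize}

Savcı \cite{garip} placed the moving references in one family, the causal convex averages
of past iterates, and asked which member is safest. That paper's answer rests on an
empirical law, that collapse follows the peak lag. Its local analysis treats an anchor
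that acts as the same scalar on every coordinate. A KL penalty stops acting that way once
the optimizer measures its steps in another geometry, as ordinary gradient methods do. We
show that this mismatch separates the references.

\paragraph{What is proved.}
Let $w_{t,s}$ be the weight that the reference at time $t$ gives to iterate $s$. The lag
is a property of the rows of this array. Theorem~\ref{thm:iff} shows that the columns
decide safety: a periodic reference with finite mean lag makes optimistic self-play
converge for all games, mirror maps and histories exactly when every column sums to one.
The counterexamples in that theorem use a designed mirror map and history.
Theorem~\ref{thm:collapse} needs neither. It shows that the snapshot, with any period
$K\ge2$, drives small-step Euclidean self-play away from the equilibrium of a biased
rock--paper--scissors game. Without the penalty, the same optimistic method converges.
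Propositions~\ref{prop:plain} and~\ref{prop:random} treat the exponential moving average
(EMA) without optimism, and randomly timed resets. In short:
\begin{quote}\itshape
For KL-anchored mirror steps in matrix games, the EMA is safe because it uses every
iterate equally. A snapshot uses one iterate $K$ times and the next $K-1$ not at all, and
this can destroy convergence even at $K=2$.
\end{quote}

\paragraph{Closest earlier work.}
Gao and Pavel \cite{gao} prove convergence of continuous-time mirror descent with a
quadratic pull toward an exponential average. That doubly stochastic averaging combines
well with monotone maps is the idea behind the multipliers of Zames and Falb \cite{zames}
and of Willems and Brockett \cite{willems}; Lemma~\ref{lem:ledger} is a Bregman form of
it. We also use the telescoping of optimistic terms from \cite{malitsky}, Opial's argument
for uniqueness of a limit \cite{opial}, and the random resets of loopless variance
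reduction \cite{kovalev,alacaoglu}. The link between Hessian metrics and conserved
divergences in game dynamics is developed in \cite{riemann}. To our knowledge, the
characterization of safe references and the failure of the snapshot in matrix games are
new.

\section{The anchored update}
\label{sec:model}

\paragraph{Games and optimizers.}
The row player maximizes $x^\top Ay$ and the column player minimizes it. Write
$z=(x,y)\in Z=\Delta_m\times\Delta_n$, $F(z)=(-Ay,A^\top x)$ and $L=\|A\|_2$, so that
$\ip{F(z)}{z'}=-\ip{z}{F(z')}$. Norms are Euclidean. The softmax acts on each player's
block, $\KL$ is summed over the blocks, and $P$ subtracts the mean within each block. A
\emph{mirror map} is a function $\Phi$, continuously differentiable near $Z$, whose
Bregman divergence satisfies $D(z,z')\ge\frac\mu2\|z-z'\|^2$ on $Z$ for some $\mu>0$. The
\emph{Euclidean} map is $\frac12\|z\|^2$.

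\paragraph{References.}
A \emph{reference} is an array $w_{t,s}\ge0$, indexed by integers $s\le t$, with
$\sum_sw_{t,s}=1$, with $w_{t+K,s+K}=w_{t,s}$ for some $K\ge1$, and with finite \emph{lag}
\[
\ell_t=\sum_{s\le t}w_{t,s}(t+1-s).
\]
This is the lag of \cite{garip} plus one. The reference policy averages logits:
$r_t=\softmax(\sum_sw_{t,s}\log z_s)$. The EMA has $w_{t,s}=\rho(1-\rho)^{t-s}$ with
$0<\rho<1$. The snapshot has $r_t=z_{K\lfloor t/K\rfloor}$.

\paragraph{The update.}
A \emph{history} is a sequence $(z_s)_{s\le0}$ in a compact subset of the relative
interior of $Z$. The usual initialization is a constant history. Given a step $\eta>0$
and a penalty weight $\lambda>0$, both constant, set for $t\ge0$
\begin{equation}\label{eq:update}
z_{t+1}=\operatorname*{arg\,min}_{z\in Z}\
\eta\ip{g_t}{z}+D(z,z_t)+\lambda\,\KL(z\|r_t).
\end{equation}
The gradient is \emph{plain}, $g_t=F(z_t)$, or \emph{optimistic},
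$g_t=2F(z_t)-F(z_{t-1})$. This is the proximal update of \cite{mmd}, with the two
divergences allowed to differ as in \cite{apmd}.

\paragraph{Rock--paper--scissors.}
For $a$ in the interior of $\Delta_3$ let
\[
A_a=\begin{pmatrix}0&-a_3&a_2\\a_3&0&-a_1\\-a_2&a_1&0\end{pmatrix},
\qquad \nu(a)=(a_1-a_2)(a_2-a_3)(a_3-a_1).
\]
Both $A_a$ and $-A_a$ have the unique equilibrium $(a,a)$. If the players have the same
history and $\Phi(x,y)=\Phi_0(x)+\Phi_0(y)$, then $x_t=y_t$ for all $t$. This is self-play
with a shared policy. We write $v=x-a=R\,e(\theta)$, where
$e(\theta)_i=\cos(\theta-2\pi(i-1)/3)$. Let $J$ be the quarter turn of the plane
$\one^\perp$ with $Je(\theta)=e'(\theta)$. Since $A_ax$ is the cross product $a\times v$,
\begin{equation}\label{eq:rotation}
PA_ax=\tfrac13\,\one\times v=Jv/\sqrt3 .
\end{equation}

\section{Balance: the exact condition for a safe reference}
\label{sec:balance}

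\paragraph{Usage and backlog.}
For $s\le t$ define
\[
u_s=\sum_{t'\ge s}w_{t',s},\qquad
\omega_{t,s}=\sum_{t'\ge t}w_{t',s},\qquad
c_t=\sum_{s\le t}\omega_{t,s}.
\]
The \emph{usage} $u_s$ is the total weight that iterate $s$ ever receives. Of this,
$\omega_{t,s}$ is still owed at time $t$, and the \emph{backlog} $c_t$ is the total owed.
Bars denote means over a period. We have $\bar u=1$, $\bar c=\bar\ell$ and
$c_{t+1}-c_t=u_{t+1}-1$. Call the reference \emph{balanced} if $u_s=1$ for all $s$.
Equivalently, $w$ is doubly stochastic, or the backlog is constant.

\begin{lemma}[Imbalance is the only extra term]\label{lem:ledger}
Let $U_t(z)=D(z,z_t)+\lambda\sum_{s\le t}\omega_{t,s}\KL(z\|z_s)$ and
$d_t=D(z_{t+1},z_t)+\lambda\sum_sw_{t,s}\KL(z_{t+1}\|z_s)$. For every $z\in Z$,
\[
U_{t+1}(z)-U_t(z)=-\eta\ip{g_t}{z_{t+1}-z}-d_t+\lambda(u_{t+1}-1)\KL(z\|z_{t+1}).
\]
\end{lemma}
\seeapp

\medskip
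The coefficient of the last term has mean zero, so one might expect the term to cancel
over a period. It need not. Call a reference \emph{safe} if the optimistic iterates
\eqref{eq:update} converge to a Nash equilibrium for every matrix game, every mirror map,
every $\lambda>0$, every step with $2\eta L<\mu$, and every history.

\begin{theorem}[A reference is safe if and only if it is balanced]\label{thm:iff}
\leavevmode
\begin{enumerate}
\item[(i)] Every balanced reference is safe. Equilibria need not be unique or interior.
\item[(ii)] Let the reference be unbalanced, let $0<\varepsilon<1$, and let $\lambda>0$ be
small enough in terms of $w$ and $\varepsilon$. Consider the game $A_a$ with $a$ uniform.
There are arbitrarily small steps $\eta$ for which some mirror map and some history make
the optimistic iterates periodic and nonconstant. The mirror map has the form
$\Phi_0(x)+\Phi_0(y)$, and it differs from the Euclidean map by a function with
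$\varepsilon$-Lipschitz gradient.
\end{enumerate}
\end{theorem}
\seeapp

\begin{remark}[No restriction on staleness]
Every reference whose weights depend only on $t-s$ is balanced. This includes all EMAs,
sliding windows and fixed delays. The step condition involves neither the lag nor
$\lambda$.
\end{remark}

The optimistic method converges without any anchor, so part (i) says that a balanced
anchor preserves convergence. The EMA can also supply it.

\begin{proposition}[The EMA does not need optimism]\label{prop:plain}
Use the Euclidean map, plain gradients, and the EMA with $2\lambda(1-2\rho)>\rho^2$. For
every matrix game there is $\eta_0>0$ such that, for $\eta<\eta_0$, the iterates converge
to a Nash equilibrium from every history.
\end{proposition}

A snapshot can be balanced in expectation by hiding its clock.

\begin{proposition}[Random resets]\label{prop:random}
Let $r_0=z_0$. For $t\ge1$, independently set $r_t=z_t$ with probability $\rho\in(0,1)$,
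and $r_t=r_{t-1}$ otherwise. For every matrix game, mirror map, $\lambda>0$, step with
$2\eta L<\mu$ and history, the optimistic iterates converge almost surely to a Nash
equilibrium.
\end{proposition}
\noindent\emph{(Both are proved in Appendix~\ref{app:proofs}.)}

\section{Euclidean dynamics: how a snapshot collapses}
\label{sec:collapse}

In this section the mirror map is Euclidean, the game is $A=\pm A_a$, and the players
share a constant history $x_0$. Either gradient may be used. We assume that the reference
has \emph{finite memory}: $w_{t,s}=0$ for $s<t-M$, with $M\ge1$. We also assume that it is
\emph{mixing}: every real sequence with $\zeta_{t+1}=\sum_sw_{t,s}\zeta_s$ for $t\ge0$
converges. The relevant number is minus the covariance of lag and backlog,
\[
\kappa=-\frac1K\sum_{t=0}^{K-1}(\ell_t-\bar\ell)(c_t-\bar c).
\]
The snapshot has finite memory and is mixing. It has $\ell_t=t+1$ and $c_t=K-t$ for
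$0\le t<K$, so $\kappa=(K^2-1)/12$.

Let $H(x)$ be the restriction of $P\,\diag(1/x)$ to $\one^\perp$. It is the Hessian of the
penalty.

\begin{lemma}[The reference changes the metric]\label{lem:average}
There is a rational function $\psi$, depending only on $w$, that is finite and positive on
$[0,\infty)$ and satisfies
\[
1/\psi(h)=1+\bar\ell\,h+\kappa\,h^2+O(h^3),
\]
with the following property. Fix $\lambda>0$ and put $X(x)=\psi(\lambda H(x))PAx$. There
is $N\ge1$ such that, as $\eta\to0$, uniformly in $t,k\ge0$ and $x_0$,
\[
x_{t+1}-x_t=O(\eta),\qquad
x_{(k+1)N}-x_{kN}=\eta N\,X(x_{kN})+O(\eta^2+2^{-k}\eta).
\]
\end{lemma}
\seeapp

\medskip
So small steps follow gradient play in the metric
$I+\bar\ell\lambda H+\kappa\lambda^2H^2+\cdots$. The first two terms form a Hessian, and
on their own they would conserve $\frac12\|v\|^2+\bar\ell\lambda\KL(a\|x)$. The third term
changes this quantity on every turn around the equilibrium, always in the same direction.

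\begin{lemma}[The drift has one sign on all circles]\label{lem:integral}
Suppose $\nu(a)\ne0$. For $0<R<\min_ia_i$, let $\mathcal I(R)=\oint v^\top H(x)^2\,dx$
along $x=a+Re(\theta)$, $0\le\theta\le2\pi$. Then $\mathcal I(R)$ has the sign of
$-\nu(a)$, and $\mathcal I(R)/R^4$ has a nonzero limit as $R\to0$.
\end{lemma}
\seeapp

\medskip
Say that play is \emph{expelled} from a set $B$ if for every interior $x_0\ne a$ there is
$\eta_0>0$ such that, for each $\eta<\eta_0$, we have $x_t\notin B$ for all large $t$.

\begin{theorem}[Collapse with Euclidean steps]\label{thm:collapse}
Let the reference have finite memory, be mixing, and have $\kappa\ne0$. Any snapshot with
$K\ge2$ qualifies. Let $a$ have three distinct coordinates.
\begin{enumerate}
\item[(i)] Let $A=A_a$ if $\kappa\nu(a)>0$, and $A=-A_a$ otherwise. Let $B$ be any closed
disc centered at $a$ and contained in the interior of $\Delta_3$. For all sufficiently
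small $\lambda>0$, play is expelled from $B$.
\item[(ii)] For every $\lambda>0$ outside a discrete set that depends on $w$ and $a$, play
is expelled from a neighborhood of $a$ in one of the games $A_a$ and $-A_a$.
\end{enumerate}
\end{theorem}
\seeapp

\begin{remark}[The product $\lambda K$]
For the snapshot, the leading drift per turn is proportional to $\lambda^2(K^2-1)$. This
is consistent with the observation in \cite{garip} that snapshots degrade with the product
of penalty weight and period. Since $\kappa=0$ when the lag is constant, it also gives
some support to that paper's preference for flat lag. But $\kappa$ vanishes for a constant
backlog too, and only that condition gives safety.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{An explicit game}

Take
\[
A=\begin{pmatrix}0&-3&2\\3&0&-1\\-2&1&0\end{pmatrix}=6A_a,\qquad
a=(\tfrac16,\tfrac13,\tfrac12),
\]
with Euclidean optimistic steps from the uniform policy. With no anchor and $2\eta L<1$,
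the iterates converge \cite{malitsky}. With any EMA anchor they converge by
Theorem~\ref{thm:iff}.

Now use a snapshot with any $K\ge2$. Here $\nu(a)>0$, and $a$ is at distance
$\sqrt{3/2}/6>0.2$ from the boundary. By Theorem~\ref{thm:collapse}(i), for small
$\lambda$ and then small $\eta$, eventually $\|x_t-a\|>0.2$ forever. To convert this into
exploitability, let $G=\max_i(Ax)_i$. The vector $G\one-Ax$ is nonnegative and has inner
product $G$ with $a$, so its entries sum to at most $6G$. Hence
$2\sqrt3\|v\|=\|PAx\|\le6G\sqrt{2/3}$. The exploitability $2G$ is therefore at least
$\sqrt2\|v\|$, and it eventually stays above $1/4$.

\subsection{Peak lag does not decide convergence}

\begin{table}[h]
\centering
\caption{References at time $t=kK+j$, with $0\le j<K$ and $K\ge2$. Means are taken in
logits.}
\label{tab:refs}
\small
\begin{tabular}{llccl}
\toprule
reference & lag $\ell_t$ & balanced & $\kappa$ & outcome\\
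\midrule
EMA & $1/\rho$ & yes & $0$ & safe\\
held block mean & $j+(K+1)/2$ & yes & $0$ & safe\\
snapshot & $j+1$ & no & $(K^2-1)/12$ & unsafe; Theorem~\ref{thm:collapse} applies\\
mean of last $n$ snapshots & $j+1+(n-1)K/2$ & no & $(K^2-1)/12$ & unsafe; Theorem~\ref{thm:collapse} applies\\
cross-fade & $K+1$ & no & $0$ & unsafe\\
\bottomrule
\end{tabular}
\end{table}

The \emph{held block mean} in Table~\ref{tab:refs} puts weight $1/K$ on each of
$z_{kK-K+1},\dots,z_{kK}$. Like the snapshot, it changes only every $K$ steps and has a
sawtooth lag. It is staler than the snapshot at every step, and it is safe. The
\emph{cross-fade} puts weight $j/K$ on $z_{kK}$ and $1-j/K$ on $z_{(k-1)K}$. Its lag is
constant, so it minimizes the peak at its mean lag, and it is unsafe.

\section{Scope and limitations}

\begin{itemize}
\item \textbf{The model.} We assume matrix games, exact gradients and the proximal step
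\eqref{eq:update}. We prove nothing about PPO or neural policies, and we ran no
experiments. The collapses seen in \cite{garip}, which include slow EMAs, may have other
causes.
\item \textbf{The references.} Negative weights are not covered. Neither is tabular GARIP,
which mixes probabilities with a cumulative mean.
\item \textbf{The two negative results differ.} Theorem~\ref{thm:iff}(ii) covers every
unbalanced reference, but it chooses the mirror map and the history. An unbalanced
reference may still converge with a particular optimizer. Theorem~\ref{thm:collapse} fixes
the optimizer, but it needs finite memory, mixing, $\kappa\ne0$ and a shared policy.
\item \textbf{Order of limits.} Theorem~\ref{thm:collapse} fixes $K$, $\lambda$ and $x_0$,
and then takes $\eta$ small. The penalty is then strong relative to the payoff term. The
inner game is not solved exactly, so there is no conflict with
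\cite{poincare,apmd,nashpg}.
\item \textbf{No rates.} The convergence results are asymptotic. A safe reference with a
long lag may be slow.
\end{itemize}

\section{Conclusion}

Among periodic convex references with finite mean lag, balance is exactly what guarantees
last-iterate convergence of optimistic KL-anchored self-play across matrix games and
mirror maps. The periodic snapshot lacks it, and fails with Euclidean steps in a game with
three actions. A method that needs a piecewise constant reference can regain the guarantee
by resetting to a block mean or by resetting at random times.

\appendix

\section{Proofs}
\label{app:proofs}

Up to a constant in $z$, $\KL(z\|r_t)$ equals $\sum_sw_{t,s}\KL(z\|z_s)$. It has infinite
slope at the boundary. So the minimizer in \eqref{eq:update} is interior, and it is
characterized by
\begin{equation}\label{eq:foc}
P\Big[\nabla\Phi(z_{t+1})-\nabla\Phi(z_t)
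+\lambda\sum_sw_{t,s}(\log z_{t+1}-\log z_s)+\eta g_t\Big]=0 .
\end{equation}
Let $C(x)=\diag(x)-xx^\top$, applied blockwise to $z$. It is the derivative of the
softmax, and $0\preceq C\preceq\frac12I$. On $\one^\perp$ it is the inverse of $H(x)$.
With $\xi_t=P(\log z_{t+1}-\log z_t)$ we have
\begin{equation}\label{eq:Ct}
z_{t+1}-z_t=C_t\xi_t,\qquad
C_t=\int_0^1C\big(\softmax(\log z_t+\tau\xi_t)\big)\,d\tau .
\end{equation}

\subsection{Balanced references converge}

\begin{proof}[Proof of Lemma~\ref{lem:ledger}]
Pair \eqref{eq:foc} with $z_{t+1}-z$, and apply the three-point identity to $D$ and to
$\KL$. This gives
\begin{equation}\label{eq:three}
D(z,z_{t+1})-D(z,z_t)+\lambda\KL(z\|z_{t+1})-\lambda\sum_sw_{t,s}\KL(z\|z_s)
=-\eta\ip{g_t}{z_{t+1}-z}-d_t .
\end{equation}
Now use $\omega_{t+1,s}=\omega_{t,s}-w_{t,s}$ for $s\le t$, and
$\omega_{t+1,t+1}=u_{t+1}$.
\end{proof}

Every matrix game has a strictly complementary equilibrium, in which an action has
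positive probability exactly when it is a best response \cite{goldman}. Fix one, $z^*$,
and let $S$ be its support. Write $\Gamma_t=\ip{F(z_t)}{z_t-z^*}$, which is nonnegative.

\begin{lemma}[From bounds to a limit]\label{lem:limit}
Let the reference be balanced, with either gradient. Suppose that
$\sup_tU_t(z^*)<\infty$, $\sum_t\Gamma_t<\infty$ and $z_{t+1}-z_t\to0$. Then $z_t$
converges to a Nash equilibrium.
\end{lemma}

\begin{proof}
Subtracting a constant from $A$ changes neither the iterates nor $\Gamma_t$, so assume
that the value is $0$. Then $F(z^*)$ vanishes on $S$ and is positive off $S$.

\emph{Step 1: support.} Since $\Gamma_t=\ip{F(z^*)}{z_t}$, we have
$\sum_tz_{t,i}<\infty$ for $i\notin S$. Since
$U_t(z^*)\ge\lambda\KL(z^*\|z_t)$, the coordinates in $S$ stay bounded away from zero. So
every limit point $\hat z$ has support $S$.

\emph{Step 2: indifference.} For $i\in S$ the sequence $\log z_{t,i}$ is bounded and its
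increments tend to zero. Up to shifts, $w$ has only $K$ rows. Hence
$\sum_sw_{t,s}(\log z_{t+1,i}-\log z_{s,i})\to0$. By \eqref{eq:foc} and the uniform
continuity of $\nabla\Phi$, $F(\hat z)$ is constant on each player's part of $S$. The row
player's constant is $-\ip{A^\top x^*}{\hat y}=0$, and likewise for the column player. So
$F(\hat z)$ vanishes on $S$.

\emph{Step 3: one limit point.} Put
$\Theta_t=\nabla\Phi(z_t)+\lambda\sum_s\omega_{t,s}\log z_s$. By balance and
\eqref{eq:foc}, $P(\Theta_{t+1}-\Theta_t)=-\eta Pg_t$. For two limit points
$\hat z,\hat z'$, the terms
\[
\ip{F(z_t)}{\hat z-\hat z'}=-\ip{z_t}{F(\hat z)-F(\hat z')}
\]
are absolutely summable by Steps 1 and 2. So $\ip{\Theta_t}{\hat z-\hat z'}$ converges.
The array $\omega$ is periodic, with row sums $c_t=\bar\ell$. Thus, along a subsequence
with $z_t\to\hat z$, we have
$\Theta_{t,i}\to\nabla_i\Phi(\hat z)+\lambda\bar\ell\log\hat z_i$ for $i\in S$. Comparing
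with a subsequence tending to $\hat z'$ gives
\[
\ip{\nabla\Phi(\hat z)-\nabla\Phi(\hat z')}{\hat z-\hat z'}
+\lambda\bar\ell\sum_{i\in S}(\log\hat z_i-\log\hat z_i')(\hat z_i-\hat z_i')=0 .
\]
Hence $\hat z=\hat z'$, and $z_t\to\hat z$.

\emph{Step 4: no profitable unused action.} Suppose $F_i(\hat z)<0$ for some $i\notin S$,
and take $j\in S$ in the same block. The increments of $\Theta_{t,i}-\Theta_{t,j}$ tend to
$-\eta F_i(\hat z)>0$. But $\Theta_{t,i}$ is bounded above and $\Theta_{t,j}$ is bounded,
a contradiction. So $F(\hat z)\ge0$, and $\hat z$ is an equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}(i)]
Let $f_t=F(z_t)-F(z_{t-1})$, so that $g_t=F(z_{t+1})-f_{t+1}+f_t$. Define
\[
V_t=U_t(z^*)-\eta\ip{f_t}{z_t-z^*}+\tfrac{\eta L}{2}\|z_t-z_{t-1}\|^2 .
\]
We have
$|\ip{f_t}{z_{t+1}-z_t}|\le\frac L2(\|z_t-z_{t-1}\|^2+\|z_{t+1}-z_t\|^2)$. With
Lemma~\ref{lem:ledger} this gives
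\begin{equation}\label{eq:descent}
V_{t+1}\le V_t-\eta\Gamma_{t+1}-\big(\tfrac\mu2-\eta L\big)\|z_{t+1}-z_t\|^2
-\lambda\sum_sw_{t,s}\KL(z_{t+1}\|z_s).
\end{equation}
The difference $V_t-U_t(z^*)$ is bounded and $U_t\ge0$. Summing \eqref{eq:descent} yields
the three hypotheses of Lemma~\ref{lem:limit}.
\end{proof}

\subsection{Unbalanced references cycle}

\begin{proof}[Proof of Theorem~\ref{thm:iff}(ii)]
We choose the orbit first and then fit a mirror map to it. Let $a$ be uniform, $R=1/4$,
and $E(\theta)=\KL(a\|a+Re(\theta))$. On this circle $x_1x_2x_3$ equals a constant plus
$\frac14R^3\cos3\theta$. So $E$ is smooth, nonconstant and $2\pi/3$-periodic. Assume
$\lambda\le1$. The constants in $O(\cdot)$ below depend only on $w$.

\emph{Step 1: the orbit.} Let $N$ be a large multiple of $3K$, and put $\varphi=2\pi/N$
and $\eta=\sqrt3\varphi$. For a parameter $|\alpha|\le\alpha_0$, with $\alpha_0>0$ small,
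define for all integers $t$
\[
\theta_t=\varphi t+\alpha\varphi\,(u_t-1)E'(\varphi t),\qquad
v_t=Re(\theta_t),\qquad x_t=y_t=a+v_t .
\]
For $|t-s|\le N/2$, the distance $\|v_t-v_s\|$ lies between two positive constant
multiples of $\varphi|t-s|$. Define $q_t\in\one^\perp$ by $q_0=0$ and
\begin{equation}\label{eq:q}
q_{t+1}-q_t=\varphi J(2v_t-v_{t-1})-(v_{t+1}-v_t)
-\lambda\sum_sw_{t,s}P(\log x_{t+1}-\log x_s).
\end{equation}
Replacing $t$ by $t+N/3$ adds $2\pi/3$ to $\theta_t$. This permutes the coordinates of the
right side cyclically. Its sum over $N$ steps is therefore zero, and $q$ is $N$-periodic.
Put $\beta=\alpha_0+\lambda+\varphi$. Since the lag is finite, the right side of
\eqref{eq:q} is $O(\beta\varphi)$. Hence
\begin{equation}\label{eq:qlip}
\|q_t-q_s\|=O(\beta)\|v_t-v_s\| .
\end{equation}
By \eqref{eq:rotation} and \eqref{eq:foc}, it suffices to find a function $\chi$ on
$\one^\perp$ with $\varepsilon$-Lipschitz gradient and $\nabla\chi(v_t)=q_t$. Then
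$\Phi_0(x)=\frac12\|x\|^2+\chi(Px)$ is $(1-\varepsilon)$-strongly convex, and the sequence
$(x_t,y_t)$ obeys \eqref{eq:update}.

\emph{Step 2: the circulation of $q$.} Summation by parts gives
\[
\mathcal L(\alpha):=\sum_{t=0}^{N-1}\Big\langle\frac{q_t+q_{t+1}}2,v_{t+1}-v_t\Big\rangle
=-\sum_{t=0}^{N-1}\Big\langle q_{t+1}-q_t,\frac{v_t+v_{t+1}}2\Big\rangle .
\]
Insert \eqref{eq:q}. The first term contributes $O(N\varphi^2)=O(\varphi)$, because
$\ip{Jv_t}{v_t}=0$. The second telescopes to zero. In the third, replacing the midpoint by
$v_{t+1}$ costs $O(\varphi)$ in total, and
\[
\ip{\log x_{t+1}-\log x_s}{v_{t+1}}=E(\theta_{t+1})-E(\theta_s)+\KL(x_{t+1}\|x_s).
\]
With $k=t+1-s$, the KL term is $O(\min\{\varphi^2k^2,1\})$. Its total contribution is at
most a constant times
$\sum_{t=0}^{K-1}\sum_sw_{t,s}\min\{\varphi k^2,1/\varphi\}$. The minimum is at most $k$,
so this tends to zero as $N\to\infty$ by dominated convergence. Summing the $E$ terms by
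columns of $w$, and using periodicity, we obtain
\[
\mathcal L(\alpha)=-\lambda\sum_{t=0}^{N-1}(u_t-1)E(\theta_t)+o(1).
\]
Now $E(\theta_t)=E(\varphi t)+\alpha\varphi(u_t-1)E'(\varphi t)^2+O(\varphi^2)$. By the
trapezoid rule, the sum of $E(\varphi t)$ over any one residue class of $t$ modulo $K$ is
$N/K$ times the mean of $E$, up to $O(\varphi)$. Since $\bar u=1$, these leading terms
cancel. Thus, uniformly in $|\alpha|\le\alpha_0$,
\[
\mathcal L(\alpha)=-\lambda\,\alpha\;\overline{(u-1)^2}\int_0^{2\pi}E'(\theta)^2\,d\theta
+o(1).
\]
The coefficient of $\alpha$ is nonzero because the reference is unbalanced. For fixed
$\alpha_0$ and $\lambda$ and all large $N$, the continuous function $\mathcal L$ changes
sign on $[-\alpha_0,\alpha_0]$. Choose $\alpha$ with $\mathcal L(\alpha)=0$.

\emph{Step 3: extension.} Set $\chi_0=0$ and
$\chi_{t+1}-\chi_t=\frac12\ip{q_t+q_{t+1}}{v_{t+1}-v_t}$. By Step 2 this sequence is
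$N$-periodic. Summing along the shorter arc from $s$ to $t$ and using \eqref{eq:qlip},
\[
|\chi_t-\chi_s-\ip{q_s}{v_t-v_s}|=O(\beta)\|v_t-v_s\|^2 .
\]
Also $\chi_t$ and $q_t$ are $O(\beta)$. Whitney's extension theorem
\cite[Ch.~VI, Thm.~4]{stein} states that values and gradients on a closed set that satisfy
these bounds and \eqref{eq:qlip} extend to a $C^1$ function on the plane with
$O(\beta)$-Lipschitz gradient. The constant does not depend on the set. Taking $\alpha_0$
and $\lambda$ small, and then $N$ large, makes the Lipschitz constant at most
$\varepsilon$.
\end{proof}

\subsection{Plain gradients and random resets}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
Here the constants in $O(\eta)$ depend only on $A,\lambda,\rho$. Terms written $O(1)$ may
also depend on $\eta$ and the history, but not on time.

Let $p_t=P(\log z_{t+1}-\log r_t)$. The EMA recursion gives
$P(\log z_t-\log r_t)=(1-\rho)p_{t-1}$, so $\xi_t=p_t-(1-\rho)p_{t-1}$. By \eqref{eq:foc}
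and \eqref{eq:Ct},
\begin{equation}\label{eq:p}
p_t=(1-\rho)(C_t+\lambda I)^{-1}C_t\,p_{t-1}-\eta(C_t+\lambda I)^{-1}PF(z_t).
\end{equation}
Hence $\|p_t\|\le(1-\rho)\|p_{t-1}\|+O(\eta)$. So there is $t_0$ such that $p_t$ and
$\xi_t$ are $O(\eta)$ for $t\ge t_0-2$.

Write $\|\xi\|_t^2=\ip{\xi}{C(z_t)\xi}$, a sum of two variances, and
$\sigma_t=\|\xi_t\|_t$. Changing logits by $O(\eta)$ changes every variance by a factor
$1+O(\eta)$. Taylor's formula for the log-partition function then gives, for $t\ge t_0$,
\[
\KL(z_t\|z_{t+1})=(\tfrac12+O(\eta))\sigma_t^2,\qquad
\KL(z_t\|r_t)=(\tfrac12+O(\eta))(1-\rho)^2\|p_{t-1}\|_t^2 .
\]
Since $C^2\preceq C/2$, the path in \eqref{eq:Ct} has length at most
$(1+O(\eta))\sigma_t/\sqrt2$. Therefore
$\|z_{t+1}-z_t\|^2\le(\frac12+O(\eta))\sigma_t^2$, and $\|C_t-C_{t-1}\|$ is at most a
constant times $\sigma_t+\sigma_{t-1}$. Subtracting consecutive instances of \eqref{eq:p}
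gives
\[
\|p_t-p_{t-1}\|\le(1-\rho)\|p_{t-1}-p_{t-2}\|+O(\eta)(\sigma_t+\sigma_{t-1}).
\]
Let sums run over $t_0\le t\le T$, and put $\Sigma_T^2=\sum\sigma_t^2$. By Minkowski's
inequality, $(\sum\|p_t-p_{t-1}\|^2)^{1/2}\le O(\eta)\Sigma_T+O(1)$. Since
$\rho p_{t-1}=\xi_t-(p_t-p_{t-1})$,
\[
\rho\Big(\sum\|p_{t-1}\|_t^2\Big)^{1/2}\ge(1-O(\eta))\Sigma_T-O(1).
\]
Now subtract \eqref{eq:three} at $z=z_t$ from Lemma~\ref{lem:ledger} at $z=z^*$. A
geometric mean of distributions has mass at most one, so
$\sum_sw_{t,s}\KL(z_t\|z_s)\ge\KL(z_t\|r_t)$. We get
\[
U_{t+1}(z^*)-U_t(z^*)+\eta\Gamma_t
\le\tfrac12\|z_{t+1}-z_t\|^2+\lambda\KL(z_t\|z_{t+1})-\lambda\KL(z_t\|r_t).
\]
Summing and inserting the estimates above,
\[
U_{T+1}(z^*)+\eta\sum\Gamma_t\le
\frac12\Big[\frac12+\lambda-\lambda\frac{(1-\rho)^2}{\rho^2}+O(\eta)\Big]\Sigma_T^2
+O(1)(1+\Sigma_T).
\]
By hypothesis the bracket is negative for small $\eta$. The left side is nonnegative, so
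it and $\Sigma_T$ are both bounded. Lemma~\ref{lem:limit} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Use $U_t=D(z^*,z_t)+(\lambda/\rho)\KL(z^*\|r_t)$ in the definition of $V_t$. The coins up
to time $t$ determine $z_{t+1}$. Given them, the expectation of $U_{t+1}-U_t$ is the left
side of \eqref{eq:three} at $z=z^*$, with all weight on $r_t$. So \eqref{eq:descent} holds
in conditional expectation. By the supermartingale convergence theorem, almost surely $U_t$
is bounded, and $\Gamma_t$, $\|z_{t+1}-z_t\|^2$ and $\KL(z_{t+1}\|r_t)$ are summable.

For $i\in S$, $r_{t,i}$ is then bounded away from zero. By Pinsker's inequality so is
$z_{t,i}$, and
\begin{equation}\label{eq:sq}
\sum_t(\log z_{t+1,i}-\log r_{t,i})^2<\infty .
\end{equation}
This gives Steps 1 and 2 of Lemma~\ref{lem:limit}.

For Step 3 take $\Theta_t=\nabla\Phi(z_t)+(\lambda/\rho)\log r_t$. Its increment has the
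additional term $\lambda(\iota_{t+1}/\rho-1)(\log z_{t+1}-\log r_t)$, where $\iota_{t+1}$
indicates a reset. For $i\in S$ these are martingale differences, and their conditional
variances are almost surely summable by \eqref{eq:sq}. Their sums therefore converge
almost surely. On that event Step 3 goes through with $1/\rho$ in place of $\bar\ell$, so
$z_t\to\hat z$.

For Step 4, suppose $F_i(\hat z)<0$ and take $j\in S$ in the same block. By
\eqref{eq:foc}, $\log(z_{t+1,i}/z_{t+1,j})-\log(r_{t,i}/r_{t,j})$ tends to
$-\eta F_i(\hat z)/\lambda>0$. Almost surely there are infinitely many resets, so
$r_{t,i}/r_{t,j}\to\infty$. This contradicts the lower bound on $r_{t,j}$.
\end{proof}

\subsection{Collapse with Euclidean steps}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
We work in one player's block. For $j\le t$ let $b_{t,j}=\sum_{s\le j}w_{t,s}$. Then
$b_{t,t}=1$, row $t$ of $b$ sums to $\ell_t$, and column $j$ sums to $c_j$. By
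\eqref{eq:foc} and \eqref{eq:Ct},
\begin{equation}\label{eq:xi}
C_t\xi_t+\lambda\sum_{j=t-M}^tb_{t,j}\xi_j=\eta PA\tilde x_t,
\end{equation}
where $\tilde x_t$ is $x_t$ or $2x_t-x_{t-1}$.

\emph{Step 1: stability with frozen coefficients.} For $0\le\gamma\le\frac12$ consider the
scalar recursion $\gamma\xi_t+\lambda\sum_jb_{t,j}\xi_j=0$. Its solutions are the
increments of solutions of
\[
(\gamma+\lambda)\zeta_{t+1}=\gamma\zeta_t+\lambda\sum_sw_{t,s}\zeta_s .
\]
If $\gamma=0$, the increments tend to zero by mixing. If $\gamma>0$, put
$p=\gamma/(\gamma+\lambda)$, and let $W$ be the interval spanned by
$\zeta_{t-M},\dots,\zeta_t$. All later values lie in $W$. By induction,
$\zeta_t,\dots,\zeta_{t+M}$ lie in $p^M\zeta_t+(1-p^M)W$. So the increments again tend to
zero.

The map that advances the last $M$ increments by one period thus has spectral radius below
one. It is continuous in $\gamma$. By compactness there is a multiple $N$ of $K$ such that
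the $N$-step map has norm at most $1/4$ for all $\gamma\in[0,\frac12]$. By orthogonal
diagonalization, the same holds with any $C(x)$ in place of $\gamma$.

\emph{Step 2: the periodic response.} Let $\mathsf B$ be the $K\times K$ matrix by which
$b$ acts on $K$-periodic sequences. By Step 1, $\gamma I+\lambda\mathsf B$ is invertible.
As $\lambda>0$ was arbitrary, the function
\[
\psi(h)=\tfrac1K\one^\top(I+h\mathsf B)^{-1}\one
=1-\bar\ell h+\overline{c\ell}\,h^2+O(h^3)
\]
is finite for all $h\ge0$. Inverting the series gives the stated expansion, since
$\kappa=\bar\ell^{\,2}-\overline{c\ell}$.

The number $\psi(h)$ is the mean increment of a two-sided sequence $\zeta$ that has
periodic increments and satisfies
$(1+h)\zeta_{t+1}=\zeta_t+h\sum_sw_{t,s}\zeta_s+1$. If $\psi(h)\le0$, then $\zeta$ attains
its minimum over nonpositive times at some time $t+1$, which contradicts this equation. So
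$\psi(h)>0$.

It follows that $C(x)\xi_t+\lambda\sum_jb_{t,j}\xi_j=PAx$ has a unique $K$-periodic
solution $\xi^\circ_t(x)$. It is bounded and Lipschitz in $x$ on the closed simplex. For
interior $x$, diagonalizing $C(x)=H(x)^{-1}$ shows that the mean of $C(x)\xi^\circ_t(x)$
over a period is $X(x)$.

\emph{Step 3: the true recursion.} Let $\epsilon_k$ be the norm of
$(\xi_j-\eta\xi_j^\circ(x_{kN}))_{kN-M\le j<kN}$. The history is constant, so
$\epsilon_0=O(\eta)$. Since $\|(C_t+\lambda I)^{-1}\|\le1/\lambda$, equation \eqref{eq:xi}
gives $\xi_t=O(\eta+\epsilon_k)$ for $kN\le t<(k+1)N$. The same bound then holds for
$C_t-C(x_{kN})$, for $\tilde x_t-x_{kN}$ and for $x_{(k+1)N}-x_{kN}$. On this block,
$\xi_t-\eta\xi_t^\circ(x_{kN})$ therefore solves the frozen homogeneous recursion up to a
forcing of size $O((\eta+\epsilon_k)^2)$. By Step 1 and the Lipschitz bound on
$\xi^\circ$,
\[
\epsilon_{k+1}\le\tfrac14\epsilon_k+O((\eta+\epsilon_k)^2).
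\]
For small $\eta$, induction gives $\epsilon_k=O(2^{-k}\eta+\eta^2)$. So $\xi_t=O(\eta)$
for all $t$, and $\xi_t=\eta\xi^\circ_t(x_{kN})+O(2^{-k}\eta+\eta^2)$ on block $k$.
Summing $C_t\xi_t$ over the block proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:integral}]
We have
\[
v^\top H^2dx=\sum_i\frac{v_i\,dx_i}{x_i^2}
-\frac13\Big(3-\sum_i\frac{a_i}{x_i}\Big)\sum_j\frac{dx_j}{x_j}.
\]
Dropping exact forms,
$\mathcal I(R)=\frac13\sum_{i,j}\oint(a_i/x_i)\,d\log x_j$. Let
$\vartheta_i=\theta-2\pi(i-1)/3$, and define $\tau_i\in(0,1)$ by
$R/a_i=2\tau_i/(1+\tau_i^2)$. Then
$x_i=a_i(1+2\tau_i\cos\vartheta_i+\tau_i^2)/(1+\tau_i^2)$. The Poisson kernel and its
conjugate give
\[
\frac{a_i}{x_i}=\frac{1+\tau_i^2}{1-\tau_i^2}
\Big(1+2\sum_{k\ge1}(-\tau_i)^k\cos k\vartheta_i\Big),\qquad
\frac{d\log x_j}{d\theta}=2\sum_{k\ge1}(-\tau_j)^k\sin k\vartheta_j .
\]
Put $Q(s)=1+s+s^2$, so that $\sum_{k\ge1}s^k\sin(2\pi k/3)=\frac{\sqrt3}2s/Q(s)$.
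Integrating term by term, with indices modulo $3$,
\[
\mathcal I(R)=\frac{2\pi}{\sqrt3}\sum_i\frac{1+\tau_i^2}{1-\tau_i^2}
\Big[\frac{\tau_i\tau_{i-1}}{Q(\tau_i\tau_{i-1})}
-\frac{\tau_i\tau_{i+1}}{Q(\tau_i\tau_{i+1})}\Big].
\]
The brackets sum to zero, so we may replace each prefactor by $2\tau_i^2/(1-\tau_i^2)$.
Use the identity $s/Q(s)-s'/Q(s')=(s-s')(1-ss')/(Q(s)Q(s'))$, and put
$p=\tau_1\tau_2\tau_3$. This gives
\[
\frac{\sqrt3}{4\pi}\,\mathcal I(R)\prod_iQ(\tau_i\tau_{i+1})
=\sum_if(\tau_i)(\tau_{i-1}-\tau_{i+1})
=\nu(\tau_1,\tau_2,\tau_3)\,f[\tau_1,\tau_2,\tau_3].
\]
Here the last factor is the second divided difference, at fixed $p$, of
\[
f(s)=\frac{s(1-ps)(s^2+ps+p^2)}{1-s^2}
=p^2s+(p-p^3)s^2+(1-p^3)\frac{s^3}{1-s^2}+p^3\frac{s^3}{1+s}.
\]
Each of the four terms is convex on $[0,1)$, and the second is strictly convex. So the
divided difference is positive. Since $\tau_i$ decreases with $a_i$,
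$\nu(\tau_1,\tau_2,\tau_3)$ has the sign of $-\nu(a)$. Finally, as $R\to0$ we have
$\tau_i\sim R/(2a_i)$ and $f[\tau_1,\tau_2,\tau_3]\sim\tau_1+\tau_2+\tau_3$. This gives
the nonzero limit of $\mathcal I(R)/R^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Steps 1 and 2 apply the classical Poincaré--Pontryagin method to the flow $\dot x=X(x)$
for $A=A_a$. Replacing $A$ by $-A$ reverses this flow.

\emph{Step 1: the return map.} Let $\Psi=\psi(\lambda H(x))$, which is symmetric positive
definite. By \eqref{eq:rotation}, $\dot\theta$ is a positive multiple of
$\ip{e'}{\Psi e'}>0$, and
\[
\frac{dR}{d\theta}=R\,\frac{\ip{e}{\Psi e'}}{\ip{e'}{\Psi e'}} .
\]
The right side is analytic, and it vanishes when $R=0$ or $\lambda=0$. So the return map
$\Pi(R,\lambda)$, from $\theta=0$ to $\theta=2\pi$, is defined and analytic near
$(\{0\}\times[0,\infty))\cup([0,\min_ia_i)\times\{0\})$.

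The linearized flow at $a$ conserves $v^\top\Psi(a)^{-1}v$, so
$\partial_R\Pi(0,\lambda)=1$. The equation is invariant under
$(R,\theta)\mapsto(-R,\theta+\pi)$. Hence $\Pi=h\circ h$, where $-h$ is the half-turn map,
and $h'(0)=-1$. It follows that
$\partial_R^2\Pi(0,\lambda)=h''(0)(h'(0)^2+h'(0))=0$. Thus $\Pi-R=O(R^3)$.

\emph{Step 2: expansion in $\lambda$.} Along the flow,
$v^\top\Psi^{-1}\dot x=\ip{v}{Jv}/\sqrt3=0$. Let
$E_\lambda=\frac12\|v\|^2+\bar\ell\lambda\KL(a\|x)$, and note that
$d\,\KL(a\|x)=v^\top H\,dx$. By Lemma~\ref{lem:average},
$dE_\lambda=-\kappa\lambda^2v^\top H^2dx+O(\lambda^3)\,d\theta$ along the flow.

Fix $0<R<\min_ia_i$. One turn of the orbit is within $O(\lambda)$ of the circle in $C^1$.
So $E_\lambda$ changes by $-\kappa\lambda^2\mathcal I(R)+O(\lambda^3)$ over the turn.
Since $\|v\|^2=\frac32R^2$, this change also equals $(\frac32R+O(\lambda))(\Pi-R)$.
Together with Step 1 and analyticity, this gives
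\[
\Pi(R,\lambda)-R=\lambda^2R^3\,\mathcal G(R,\lambda),\qquad
\mathcal G(R,0)=-\frac{2\kappa}{3}\,\frac{\mathcal I(R)}{R^4},
\]
with $\mathcal G$ analytic. By Lemma~\ref{lem:integral}, $\mathcal G(R,0)$ is nonzero and
has the sign of $\kappa\nu(a)$ on all of $[0,\min_ia_i)$.

For (i), write $B=\{R\le R_0\}$ and choose $R_0<R_1<\min_ia_i$. For small $\lambda$,
$\mathcal G(\cdot,\lambda)$ keeps that sign on $[0,R_1]$. Also, every orbit through
$B\setminus\{a\}$ meets the ray $\theta=0$ at some $R\le R_1$. So in the game specified in
(i), $a$ is asymptotically stable for the \emph{reversed} flow $\dot x=-X(x)$, and its
basin $\Omega$ contains $B$.

For (ii), the analytic function $\mathcal G(0,\cdot)$ is nonzero at $0$, so its zeros form
a discrete set. For any other $\lambda>0$, $\Pi-R$ has one strict sign for small $R>0$. In
one of the two games, $a$ is then asymptotically stable for the reversed flow. Let $B$ be
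a small closed disc around $a$ inside its basin $\Omega$.

\emph{Step 3: from the flow to the iterates.} We use Kurzweil's converse Lyapunov theorem
\cite[Thm.~4.17]{khalil}. On the basin of an asymptotically stable equilibrium of a
locally Lipschitz field, it provides a smooth function $Y\ge0$ with compact sublevel sets,
which vanishes only at the equilibrium and has negative derivative along the field
elsewhere. Applied to $-X$ on the open simplex, it gives $\ip{\nabla Y}{X}>0$ on
$\Omega\setminus\{a\}$.

Choose $b$ with $B\subset\{Y\le b\}$. Given $x_0\ne a$, choose $0<b_0<b$ with
$x_0\notin\{Y\le b_0\}$. Let $k_0=\lceil\log_2(1/\eta)\rceil$. By
Lemma~\ref{lem:average}, the first $k_0$ blocks move the policy by
$O(\eta\log(1/\eta))$. So $x_{k_0N}\notin\{Y\le b_0\}$ for small $\eta$.

For $k\ge k_0$ the block step is $\eta NX(x_{kN})+O(\eta^2)$. Whenever $x_{kN}$ lies in
the compact set $\{b_0\le Y\le b+2\}$, this step raises $Y$ by at least a fixed positive
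multiple of $\eta$. So some $x_{kN}$ with $k\ge k_0$ lies outside $\{Y\le b+1\}$. No later
block iterate can return: steps are $O(\eta)$, so a returning step would start in
$\{b+1<Y\le b+2\}$, where $Y$ increases. All other iterates are within $O(\eta)$ of a
block iterate. For small $\eta$ they too eventually avoid $\{Y\le b\}$, which contains
$B$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{apmd} K.~Abe, K.~Ariu, M.~Sakamoto, A.~Iwasaki. Adaptively perturbed mirror
descent for learning in games. ICML 2024. arXiv:2305.16610.
\bibitem{alacaoglu} A.~Alacaoglu, Y.~Malitsky. Stochastic variance reduction for
variational inequality methods. COLT 2022.
\bibitem{gao} B.~Gao, L.~Pavel. Second-order mirror descent: convergence in games beyond
averaging and discounting. arXiv:2111.09982, 2021.
\bibitem{goldman} A.~J.~Goldman, A.~W.~Tucker. Theory of linear programming. In
\emph{Linear Inequalities and Related Systems}, Princeton University Press, 1956.
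\bibitem{khalil} H.~K.~Khalil. \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\bibitem{kovalev} D.~Kovalev, S.~Horváth, P.~Richtárik. Don't jump through hoops and
remove those loops: SVRG and Katyusha are better without the outer loop. ALT 2020.
\bibitem{emagnet} T.~Maidment et al. EMAgnet: parameter-space EMA regularization for
policy gradient self-play in large games. arXiv:2606.23995, 2026.
\bibitem{malitsky} Y.~Malitsky, M.~K.~Tam. A forward-backward splitting method for
monotone inclusions without cocoercivity. \emph{SIAM J.\ Optim.} 30, 2020.
\bibitem{cycles} P.~Mertikopoulos, C.~Papadimitriou, G.~Piliouras. Cycles in adversarial
regularized learning. SODA 2018.
\bibitem{riemann} P.~Mertikopoulos, W.~H.~Sandholm. Riemannian game dynamics.
\emph{J.\ Econ.\ Theory} 177, 2018.
\bibitem{opial} Z.~Opial. Weak convergence of the sequence of successive approximations
for nonexpansive mappings. \emph{Bull.\ Amer.\ Math.\ Soc.} 73, 1967.
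\bibitem{orabona} F.~Orabona. Last-iterate convergence of optimistic multiplicative weight
update. arXiv:2606.11773, 2026.
\bibitem{poincare} J.~Perolat et al. From Poincaré recurrence to convergence in imperfect
information games: finding equilibrium via regularization. ICML 2021.
\bibitem{deepnash} J.~Perolat et al. Mastering the game of Stratego with model-free
multiagent reinforcement learning. \emph{Science} 378, 2022.
\bibitem{popov} L.~D.~Popov. A modification of the Arrow--Hurwicz method for search of
saddle points. \emph{Math.\ Notes} 28, 1980.
\bibitem{garip} C.~Savcı. GARIP: a running-average moving reference for last-iterate
self-play in two-player zero-sum games. arXiv:2606.22688, 2026.
\bibitem{mmd} S.~Sokota et al. A unified approach to reinforcement learning, quantal
response equilibria, and two-player zero-sum games. ICLR 2023. arXiv:2206.05825.
\bibitem{stein} E.~M.~Stein. \emph{Singular Integrals and Differentiability Properties of
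Functions}. Princeton University Press, 1970.
\bibitem{willems} J.~C.~Willems, R.~W.~Brockett. Some new rearrangement inequalities
having application in stability analysis. \emph{IEEE Trans.\ Automat.\ Control} 13, 1968.
\bibitem{nashpg} E.~Yu et al. NashPG: a policy gradient method with iteratively refined
regularization for finding Nash equilibria. TMLR, 2026. arXiv:2510.18183.
\bibitem{zames} G.~Zames, P.~L.~Falb. Stability conditions for systems with monotone and
slope-restricted nonlinearities. \emph{SIAM J.\ Control} 6, 1968.
\end{thebibliography}

\end{document}
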